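# UniFW: Noise-Adaptive Frank–Wolfe Methods and the Price of Feasible Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank–Wolfe methods replace projections by calls to a linear minimization oracle (LMO). For stochastic convex problems, existing guarantees either lose the deterministic rate when the noise vanishes or require the noise level and the smoothness constant as inputs. For weakly smooth objectives, even the optimal rate has been unknown. We determine this rate and attain it adaptively, with $T$ stochastic gradients and $T$ LMO calls. Suppose that the gradient is $\nu$-Hölder, $\nu\in[0,1]$, and that the noise has $p$-th moment at most $\sigma^p$, $p\in(1,2]$. Our first method, UniFW-I, queries gradients only inside the feasible set and has error $\mathcal O(T^{-(1+3\nu)/4}+\sigma T^{1/p-1})$. Our second method, UniFW-O, takes one sample and one LMO call per iteration, may query outside the set, and has error $\widetilde{\mathcal O}(T^{-(1+\nu)/2})+\mathcal O(\sigma T^{1/p-1})$. The only problem constant that either method needs is the diameter. Lower bounds for randomized algorithms show that the first rate is optimal under feasible queries, and that the second is optimal up to its logarithm. Restricting queries to the feasible set therefore has a polynomial cost for every $\nu<1$.

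## 1 Introduction

We consider the constrained stochastic convex problem

$$f_*:=\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. The objective is accessed through unbiased stochastic gradients. The set is accessed through an oracle $\mathrm{LMO}(y)\in\arg\min_{v\in\mathcal X}\langle y,v\rangle$. An algorithm has *budget* $T$ if it calls each oracle at most $T$ times. It must return a point $x\in\mathcal X$ with small error $\mathbb E[f(x)]-f_*$.

**The Appeal of Frank–Wolfe.** On nuclear-norm balls and many combinatorial polytopes, linear minimization is much cheaper than projection. With exact gradients of an $L$-smooth function, the Frank–Wolfe method has error $\mathcal O(LD^2/T)$ and needs no tuning [5, 9]. With noisy gradients, the usual remedy is to give the LMO a moving average of past samples [17].

**Noise Adaptivity.** We call a method *noise-adaptive* if it attains the optimal rate at every noise level $\sigma$ without being told $\sigma$. For smooth objectives and finite variance, the target is $LD^2/T+\sigma D/\sqrt T$. We call the method *universal* if it also adapts to the Hölder exponent $\nu$ and constant $L$ of the gradient.

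**Limitations of Existing Projection-Free Analyses.** The guarantee for momentum Frank–Wolfe is $T^{-1/3}$ even at $\sigma=0$ [17]. Conditional gradient sliding meets the smooth target, but its parameters depend on $L$ and $\sigma$ [13]. For $0<\nu<1$, the best rate known to us is $T^{-(1+3\nu)/4}$, and it requires exact function values and gradients [21]. The classical sparsity argument [9, 12] only yields a lower bound of order $T^{-(1+\nu)/2}$. At $\nu=0$, the methods that reach $T^{-1/2}$ evaluate gradients outside $\mathcal X$ [1, 24], and it has not been clear whether they must.

**Motivation and Contributions.** We ask which of these exponents is correct, and whether it can be attained without knowing the noise or the smoothness. Each exponent turns out to be correct for one query model.

- **An optimal method with feasible queries.** UniFW-I has error $\mathcal O(LD^{1+\nu}T^{-(1+3\nu)/4}+\sigma DT^{1/p-1})$, with no logarithmic factor. It does not use $L,\nu,\sigma,p$ or $T$.
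- **A faster one-sample method.** UniFW-O improves the deterministic exponent to $(1+\nu)/2$, up to a logarithm, with the same adaptivity. Its output is feasible, and its $t$-th query lies at root-mean-square distance $\widetilde{\mathcal O}(D/\sqrt t)$ from $\mathcal X$. For $0<\nu<1$, this improves on [21] even without noise.
- **Matching lower bounds.** We bound the error of every randomized algorithm in terms of how far from $\mathcal X$ it may query. For feasible queries the bound is $T^{-(1+3\nu)/4}$, however many exact gradients are allowed.

**Organization.** Section 2 discusses earlier work and Section 3 states the assumptions. Section 4 describes the algorithms, Section 5 gives the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Stochastic Frank–Wolfe Methods.** Mokhtari et al. [17] obtain $T^{-1/3}$ with one sample per iteration. Zhang et al. [27] improve this to $T^{-1/2}$ by variance reduction, which requires regularity of the individual sample functions. Recent work treats compositional objectives [3] and boosted directions [18]. Yuan [26] gives noise-adaptive stationarity guarantees for nonconvex problems. The closest result for smooth convex problems is the tuned sliding method of Lan and Zhou [13].

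**Nonsmooth and Weakly Smooth Objectives.** Plain Frank–Wolfe has rate $T^{-\nu}$ [20], which the universal sliding method of Ouyang and Squires [21] improves to $T^{-(1+3\nu)/4}$. For Lipschitz objectives, online Frank–Wolfe gives $T^{-1/4}$ with feasible queries [8]. Thekumparampil et al. [24] and Asgari and Neely [1] reach $T^{-1/2}$ by coupling a feasible sequence to an infeasible one, with parameters set from the Lipschitz constant. UniFW-O also keeps two sequences and, like [1], tracks their accumulated difference. It controls this difference through a halfspace condition, as in Blackwell approachability [2], and the potential of McMahan and Orabona [16]. Separating halfspaces obtained from an LMO also appear in [6].

**Universal Methods with Projections.** AdaGrad-type normalization adapts to noise and smoothness when projections are available [11, 14, 22], and it tolerates heavy tails [15]. We use anytime averaging with optimistic steps [4, 10]. UniFW-I combines the lookahead gradient of UniXGrad [11] with sliding [13]. Its normalizer is reweighted so that the inner errors accumulate without a logarithm.

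**Lower Bounds.** Our hard objective uses the maximum with offsets of Nemirovski and Yudin [19], local smoothing [7], and a random rotation [25]. The new ingredient is a feasible set on which the sparsity obstruction of [9, 12] must be overcome again at every link of the chain.

**Summary.** Table 1 compares the guarantees at a common budget.

**Table 1.** Error at budget $T$ under finite variance.

| Method | Objective | Queries in $\mathcal X$ | Noise-adaptive | Rate |
|---|---|---|---|---|
| Momentum FW [17] | $\nu=1$ | yes | no | $T^{-1/3}$ |
| 1-SFW [27] | smooth samples | yes | no | $T^{-1/2}$ |
| Stochastic sliding [13] | $\nu=1$ | yes | no | $T^{-1}+\sigma T^{-1/2}$ |
| Universal sliding [21] | $\nu\in(0,1]$ | yes | exact oracle | $T^{-(1+3\nu)/4}$ |
| Online FW [8] | Lipschitz | yes | no | $T^{-1/4}$ |
| Two-sequence methods [1, 24] | Lipschitz | no | no | $T^{-1/2}$ |
| **UniFW-I**ᵃ | $\nu\in[0,1]$ | yes | yes | $T^{-(1+3\nu)/4}+\sigma T^{-1/2}$ |
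| **UniFW-O**ᵇ | $\nu\in[0,1]$ | no | yes | $(T/\ln T)^{-(1+\nu)/2}+\sigma T^{-1/2}$ |

**Note a:** Optimal among methods with feasible queries. **Note b:** Optimal up to the logarithm.

## 3 Preliminaries

**Assumption 1 (Convexity).** The function $f:\mathbb R^n\to\mathbb R$ is convex. The set $\mathcal X$ is compact and convex. A point $x_0\in\mathcal X$ and a bound $D>0$ on the diameter are given.

**Assumption 2 (Hölder Gradient).** There are $L>0$ and $\nu\in[0,1]$ such that $\|g_x-g_y\|\le L\|x-y\|^\nu$ for all $x,y$ and all $g_x\in\partial f(x)$, $g_y\in\partial f(y)$. Here $0^0:=1$.

**Assumption 3 (Stochastic Gradients).** There are $\sigma\ge0$, $p\in(1,2]$ and a measurable selection $f'(x)\in\partial f(x)$ with the following property. Conditionally on the past, a sample $g$ at $x$ satisfies $\mathbb E[g]=f'(x)$ and $\mathbb E\|g-f'(x)\|^p\le\sigma^p$.

An algorithm is *$r$-feasible* if, on every instance, its output lies in $\mathcal X$ and its gradient queries lie within distance $r$ of $\mathcal X$. UniFW-I is $0$-feasible and UniFW-O is $D$-feasible.

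**Remark.** ❶ The case $\nu=0$ includes all Lipschitz objectives. ❷ The samples need not be bounded or depend smoothly on $x$. ❸ The analysis of UniFW-I uses the assumptions only at points of $\mathcal X$.

**Notation.** Norms are Euclidean, and $\mathcal B:=\{z:\|z-x_0\|\le D\}\supseteq\mathcal X$. We fix a solution $x_*$ and a subgradient $g_*\in\partial f(x_*)$ with $\langle g_*,x-x_*\rangle\ge0$ on $\mathcal X$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 4 The UniFW Algorithms

Both variants use the weights

$$a_t:=t(t+1),\qquad A_t:=\sum_{s=1}^ta_s=\frac{t(t+1)(t+2)}3,\qquad\alpha_t:=\frac{a_t}{A_t}=\frac3{t+2},$$

with $a_0=A_0=0$.

> **Algorithm 1** UniFW
>
> 1. **Input:** $x_0$ and $D$. UniFW-O also takes an arbitrary $\varepsilon>0$.
> 2. **Initialize:** $w_0=z_0=x_0$, $e_0=0$, $H_0=S_0=0$. In UniFW-O, let $m_0=g_0$ be one sample at $x_0$.
> 3. **For** $t=1,2,\dots$, perform lines 4–9.
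> 4. Hint. **(I)** Let $h_t$ be the mean of $t$ samples at $\tilde x_t:=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$. **(O)** Let $h_t=m_{t-1}$.
> 5. Model. Let $\psi_t(z):=\langle a_th_t+a_{t-1}e_{t-1},z\rangle+\frac{H_{t-1}}2\|z-z_{t-1}\|^2$.
> 6. Compute $v_t\in\mathcal X$ and $z_t\in\mathcal B$ as in Section 4.2 **(I)** or Section 4.3 **(O)**.
> 7. Average. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_t$ and $w_t=(1-\alpha_t)w_{t-1}+\alpha_tz_t$.
> 8. Sample. **(I)** Let $g_t$ be the mean of $t$ samples at $w_t$. **(O)** Let $g_t$ be one sample at $w_t$, and set $m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_t$.
> 9. Feedback. Set $e_t=g_t-h_t$, $S_t^2=S_{t-1}^2+a_t^2\|e_t\|^2/t$, and $H_t=\sqrt t\,S_t/D$.

### 4.1 A Common Feedback Framework

The output is $x_t$ and the query point is $w_t$. The normalizer $H_t$ is driven by the errors $e_t$ of the hints, so it is small when gradients are predictable, even if they are large. Both variants choose $z_t$ so that

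$$\langle\nabla\psi_t(z_t),z_t-u\rangle\le\frac{6H_{t-1}D^2}{t}\qquad\text{for all }u\in\mathcal X.\tag{2}$$

Let $s_t:=\|z_t-z_{t-1}\|$ and $B_t:=f_*-f(w_t)-\langle f'(w_t),x_*-w_t\rangle\ge0$.

**Lemma 1 (Basic Inequality).** (Proof in Appendix B.) If (2) holds for all $t\le N$, then

$$\mathbb E\Big[A_N(f(w_N)-f_*)+\sum_{t=1}^Na_tB_t\Big]\le\mathbb E\Big[18D^2H_N-\frac14\sum_{t=1}^NH_{t-1}s_t^2\Big].$$

UniFW-I absorbs $H_N$ into the terms $s_t^2$, whereas UniFW-O absorbs it into the terms $B_t$.

### 4.2 UniFW-I: Queries Inside the Set

Starting from $z^0=z_{t-1}$, perform the Frank–Wolfe steps

$$v^i=\mathrm{LMO}(\nabla\psi_t(z^i)),\qquad z^{i+1}=z^i+\tfrac2{i+2}(v^i-z^i),\qquad i=0,\dots,2t-1.$$

Let $z_t=v_t$ be the iterate $z^i$ with the smallest gap $\langle\nabla\psi_t(z^i),z^i-v^i\rangle$. Then $w_t=x_t$, and all queries are feasible. The first $N$ iterations call each oracle $N(N+1)$ times.

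### 4.3 UniFW-O: Queries Outside the Set

Define the accumulated difference

$$q_t:=A_t(x_t-w_t)=\sum_{s\le t}a_s(v_s-z_s).$$

Let $c_t:=2Da_t$, $R_0:=D^2$, $R_t:=R_{t-1}+2c_t^2$, and $\phi_t(s):=\varepsilon\sqrt{R_0/R_t}\,e^{s^2/R_t}$. The LMO direction is the momentum plus a term that pulls $x_t$ toward $w_t$:

$$y_t=m_{t-1}+b_t,\qquad b_t:=\frac{\phi_t(\|q_{t-1}\|+c_t)-\phi_t(\|q_{t-1}\|-c_t)}{2c_t}\cdot\frac{q_{t-1}}{\|q_{t-1}\|},$$

with $b_t=0$ if $q_{t-1}=0$. We then set

$$v_t=\mathrm{LMO}(y_t),\qquad z_t\in\arg\min\{\psi_t(z):z\in\mathcal B,\ \langle y_t,z-v_t\rangle\ge0\}.\tag{3}$$

The constraint set in (3) contains $\mathcal X$, so (2) holds with right-hand side zero.

Solving (3) takes $\mathcal O(n)$ operations. First minimize over $\mathcal B$. If the result violates the halfspace, minimize over the intersection of $\mathcal B$ with the bounding hyperplane, which is again a ball.

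## 5 Convergence Guarantees

Assumptions 1–3 are in force throughout this section.

### 5.1 Analysis for UniFW-I

We first check that the inner loop is accurate enough.

**Lemma 2 (Inner Accuracy).** (Proof in Appendix C.1.) UniFW-I satisfies (2).

Once the normalizer exceeds a threshold, the negative term in Lemma 1 pays for any further growth that is not caused by noise. Define

$$\zeta_t:=e_t-\big(f'(x_t)-f'(\tilde x_t)\big),\qquad Z:=\Big(\sum_{t=1}^N\frac{a_t^2}t\|\zeta_t\|^2\Big)^{1/2},\qquad\Lambda:=LD^\nu N^{2-3\nu/2}.$$

**Lemma 3 (Self-Bounding Normalizer).** (Proof in Appendix C.2.) On every sample path,

$$18D^2H_N-\frac14\sum_{t=1}^NH_{t-1}s_t^2\lesssim D\sqrt N(\Lambda+Z).$$

**Theorem 4.** (Proof in Appendix C.3.) Let $T\ge2$, and let $N$ be the largest integer with $N(N+1)\le T$. Then UniFW-I satisfies

$$\mathbb E[f(x_N)]-f_*\lesssim\frac{LD^{1+\nu}}{T^{(1+3\nu)/4}}+\frac{\sigma D}{T^{1-1/p}}.$$

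**Remark.** ❶ For $\nu=1$ and $p=2$, the bound is $LD^2/T+\sigma D/\sqrt T$. This is the tuned rate of [13], obtained without $L$ or $\sigma$. ❷ For $\sigma=0$, it recovers the LMO complexity of [21] without function values.

### 5.2 Analysis for UniFW-O

Lemma 1 controls $f(w_T)$, but the output is $x_T$. Let $d_t:=x_t-w_t$. A bound $\|d_T\|\approx D/\sqrt T$ is not enough, because the gradient need not vanish at a constrained optimum. The next lemma also controls $d_T$ along the momentum. Define

$$G:=\|f'(x_0)\|+LD^\nu+\sigma,\qquad\iota_t:=\ln(e+t)+\ln(1+GD/\varepsilon).$$

**Lemma 5 (Coupling of the Two Sequences).** (Proof in Appendix D.1.) For all $t\ge1$:

**(a)** $\mathbb E\|d_t\|^2\lesssim D^2\iota_t/t$.

**(b)** $A_t\langle m_t,d_t\rangle\le\varepsilon+\sum_{s=1}^ta_s\langle e_s,d_s\rangle$ on every sample path.

The error is therefore governed by the spread of the gradients around $g_*$. Fix $T$, and let $\rho:=D\sqrt{\iota_T/T}$ and $\delta:=L\rho^{1+\nu}$. Define

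$$X:=\mathbb E[f(x_T)]-f_*+\frac1{A_T}\sum_{t=1}^Ta_t\mathbb E[B_t],$$

$$U^2:=\mathbb E\|f'(x_T)-g_*\|^2,\qquad V^2:=\frac1{A_T}\sum_{t=1}^Ta_t\mathbb E\|f'(w_t)-g_*\|^2.$$

**Lemma 6 (Error via Gradient Spread).** (Proof in Appendix D.2.)

$$X\lesssim\rho(U+V)+\delta+\sigma DT^{1/p-1}+\varepsilon T^{-3}.$$

Smoothness bounds $U$ and $V$ in terms of $X$, which gives the rate.

**Theorem 7.** (Proof in Appendix D.3.) For every $T\ge1$, after $T$ LMO calls and $T+1$ samples, UniFW-O satisfies $x_T\in\mathcal X$ and

$$\mathbb E[f(x_T)]-f_*\lesssim LD^{1+\nu}\Big(\frac{\iota_T}T\Big)^{(1+\nu)/2}+\frac{\sigma D}{T^{1-1/p}}+\frac\varepsilon{T^3}.$$

**Remark.** ❶ The bound holds simultaneously for all valid $(L,\nu,\sigma,p)$. ❷ The size of the gradient enters only through $\iota_T$. ❸ The noise term has no logarithm.

### 5.3 Lower Bounds

The main step concerns LMO calls alone.

**Lemma 8 (LMO Lower Bound).** (Proof in Appendix E.1.) Let $T,M,k\ge1$ be integers with $k\le\sqrt T$, and let $r\in[0,D]$. Suppose that $k=1$ or $r\le D/(70\sqrt{kT})$. Consider a randomized $r$-feasible algorithm that makes at most $T$ LMO calls and at most $M$ queries for exact values and gradients. In every sufficiently large dimension, there is an instance satisfying Assumptions 1 and 2 on which its output $\hat x$ has

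$$\mathbb E[f(\hat x)]-f_*\gtrsim LD^{1+\nu}k^{(1-\nu)/2}T^{-(1+\nu)/2}.$$

**Theorem 9.** (Proof in Appendix E.2.) Let $r\in[0,D]$ and $\bar r:=\min\{\max\{r,DT^{-3/4}\},DT^{-1/2}\}$. For every randomized $r$-feasible algorithm with budget $T$, even one that knows $L,\nu,\sigma,p$, there is an instance satisfying Assumptions 1–3 with

$$\mathbb E[f(\hat x)]-f_*\gtrsim\frac{LD^2\bar r^{\,\nu-1}}T+\frac{\sigma D}{T^{1-1/p}}.$$

**Remark.** ❶ At $r=0$, the first term equals $LD^{1+\nu}T^{-(1+3\nu)/4}$. Theorem 4 is therefore minimax optimal, and so is the LMO complexity of [21] among feasible-query methods. ❷ At $r=D$, the bound matches Theorem 7 up to the logarithm and the lower-order term in $\varepsilon$. ❸ For $\nu<1$, the rate $T^{-(1+\nu)/2}$ requires a query radius of order at least $D/\sqrt T$.

## 6 Conclusion

With feasible gradient queries, the dimension-free minimax error of projection-free stochastic convex optimization is of order $LD^{1+\nu}T^{-(1+3\nu)/4}+\sigma DT^{1/p-1}$. It is attained without knowledge of the smoothness or the noise. Queries outside the set improve the first exponent to $(1+\nu)/2$, and a one-sample method attains this exponent adaptively. We have not determined whether the logarithm in Theorem 7 is necessary, and we have not matched Theorem 9 at intermediate query radii.

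## References

1. K. Asgari, M. Neely. Projection-free non-smooth convex programming. arXiv, 2022.
2. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
3. E. M. Chayti, M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.
4. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
5. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
6. D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*, 2022.
7. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
8. E. Hazan, S. Kale. Projection-free online learning. *ICML*, 2012.
9. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
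10. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
11. A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.
12. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv, 2013.
13. G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
14. K. Levy, A. Yurtsever, V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.
15. Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv, 2025.
16. H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
17. A. Mokhtari, H. Hassani, A. Karbasi. Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*, 2020.
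18. N. Nandhan, A. Khademi, A. Silveti-Falls. Boosted stochastic Frank–Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. Y. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.*, 2018.
21. Y. Ouyang, T. Squires. Universal conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2023.
22. A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, V. Cevher. Universal gradient methods for stochastic convex optimization. *ICML*, 2024.
23. A. Rodomanov, Y. Nesterov. Smoothness parameter of power of Euclidean norm. *JOTA*, 2020.
24. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.
25. B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv, 2017.
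26. G. Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic composite nonconvex optimization. arXiv, 2026.
27. M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. *AISTATS*, 2020.

# Appendix

Appendix A records three standard tools. Appendix B proves the basic inequality. Appendices C and D treat the two variants, and Appendix E proves the lower bounds.

## A Supporting Lemmas

**Lemma A.1.** If $\xi_i$ are martingale differences in $\mathbb R^n$ and $p\in(1,2]$, then $\mathbb E\|\sum_i\xi_i\|^p\le2\sum_i\mathbb E\|\xi_i\|^p$.

*Proof.* The gradient of $\|x\|^p/p$ is $(p-1)$-Hölder with constant $2^{2-p}$ [23]. Hence

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p.$$

Apply this to successive partial sums. The linear terms have mean zero. ∎

**Lemma A.2.** Let $\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_tu_t$. For every vector $c$,

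$$A_T\|\mu_T-c\|^2+\frac14\sum_{t=2}^Ta_t\|u_t-\mu_{t-1}\|^2\le\sum_{t=1}^Ta_t\|u_t-c\|^2.$$

*Proof.* Sum the identity

$$A_t\|\mu_t-c\|^2=A_{t-1}\|\mu_{t-1}-c\|^2+a_t\|u_t-c\|^2-a_t(1-\alpha_t)\|u_t-\mu_{t-1}\|^2,$$

and use $1-\alpha_t\ge1/4$ for $t\ge2$. ∎

**Lemma A.3.** Let $g_x\in\partial f(x)$, $g_y\in\partial f(y)$, and $B:=f(x)-f(y)-\langle g_y,x-y\rangle$. For every $\rho>0$, with $\delta=L\rho^{1+\nu}$,

$$\rho^2\|g_x-g_y\|^2\le4\delta(B+\delta).$$

*Proof.* Let $\Delta:=\|g_x-g_y\|$. The claim is immediate if $\Delta\le2L\rho^\nu$. Otherwise, set $s:=\Delta\rho^{1-\nu}/(2L)\ge\rho$ and $x':=x-s(g_x-g_y)/\Delta$. Convexity and Assumption 2 give

$$f(y)+\langle g_y,x'-y\rangle\le f(x')\le f(x)+\langle g_x,x'-x\rangle+Ls^{1+\nu}.$$

Therefore $B\ge s\Delta-Ls^{1+\nu}\ge s\Delta-L\rho^{\nu-1}s^2=\rho^2\Delta^2/(4\delta)$. ∎

## B Proofs for Section 4

*Proof of Lemma 1.*

**From averages to linear losses.** We have $a_t(z_t-w_t)=A_{t-1}(w_t-w_{t-1})$. Convexity then gives

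$$a_t\langle f'(w_t),z_t-x_*\rangle\ge A_t(f(w_t)-f_*)-A_{t-1}(f(w_{t-1})-f_*)+a_tB_t.$$

The point $z_t$ is bounded and is determined before $g_t$ is drawn. After summing, the left side of the lemma is thus at most $\mathbb E[\Gamma]$, where $\Gamma:=\sum_{t\le N}a_t\langle g_t,z_t-x_*\rangle$.

**Bounding $\Gamma$.** Since $g_t=h_t+e_t$,

$$\Gamma=\underbrace{\sum_{t\le N}\langle a_th_t+a_{t-1}e_{t-1},z_t-x_*\rangle}_{\Gamma_1}+\underbrace{\sum_{t\le N}\langle a_{t-1}e_{t-1},z_{t-1}-z_t\rangle}_{\Gamma_2}+\underbrace{a_N\langle e_N,z_N-x_*\rangle}_{\Gamma_3}.$$

For the first term,

$$\begin{aligned}\Gamma_1&\overset{①}{\le}\sum_{t\le N}\Big[\frac{H_{t-1}}2\big(\|z_{t-1}-x_*\|^2-\|z_t-x_*\|^2-s_t^2\big)+\frac{6H_{t-1}D^2}t\Big]\\&\overset{②}{\le}14D^2H_N-\frac12\sum_{t\le N}H_{t-1}s_t^2.\end{aligned}$$

Step ① is (2). Step ② uses the monotonicity of $H_t$, the bound $\|z_t-x_*\|\le2D$, and $\sum_{t\le N}H_{t-1}/t\le(S_N/D)\sum_{t\le N}t^{-1/2}\le2H_N$.

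For the second term, note that $H_t=0$ forces $e_t=0$. With the convention $0/0=0$,

$$\sum_{t\le N}\frac{a_t^2\|e_t\|^2}{H_t}=D\sum_{t\le N}\sqrt t\,\frac{S_t^2-S_{t-1}^2}{S_t}\le2D\sqrt NS_N=2D^2H_N.$$

Young's inequality yields $\Gamma_2\le2D^2H_N+\frac14\sum_{t\le N}H_{t-1}s_t^2$.

Finally, $a_N\|e_N\|\le DH_N$ gives $\Gamma_3\le2D^2H_N$. Adding the three bounds proves the lemma. ∎

## C Proofs for UniFW-I

### C.1 Proof of Lemma 2

Let $Q:=H_{t-1}D^2$, $\gamma_i:=2/(i+2)$, and $\Delta_i:=\psi_t(z^i)-\min_{\mathcal X}\psi_t$. Let $\mathrm{gap}_i\ge\Delta_i$ denote the gap at $z^i$. Expanding the quadratic gives

$$\Delta_{i+1}\le\Delta_i-\gamma_i\,\mathrm{gap}_i+\gamma_i^2Q/2.$$

By induction, $\Delta_i\le2Q/(i+2)$ for $i\ge1$, as in [9, Theorem 1]. Summing over $i=t,\dots,2t-1$ gives $\sum_i\gamma_i\,\mathrm{gap}_i\le4Q/t$. Over the same range, $\sum_i\gamma_i\ge2/3$. The smallest gap is therefore at most $6Q/t$. ∎

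### C.2 Proof of Lemma 3

**Bounding the noiseless increments.** Let $\theta_t^2:=(a_t^2/t)\|f'(x_t)-f'(\tilde x_t)\|^2$. Since $x_t-\tilde x_t=\alpha_t(z_t-z_{t-1})$ and $a_t^2/t\le4t^3$,

$$\theta_t^2\le36L^2t^{3-3\nu}(ts_t^2)^\nu.\tag{4}$$

In particular, $s_t\le D$ implies $\theta_t\le6LD^\nu N^{3/2-\nu}\le6\Lambda$ for $t\le N$.

**Bounding $S_N$.** Let $t_0:=\max\{t\le N:S_{t-1}<\Lambda\}\ge1$, and let $Y:=\frac1{ND^2}\sum_{t_0<t\le N}ts_t^2$. By (4) and the concavity of $x\mapsto x^\nu$,

$$\sum_{t_0<t\le N}\theta_t^2\le36L^2N^{3-3\nu}N^{1-\nu}(ND^2Y)^\nu=36\Lambda^2Y^\nu.$$

The triangle inequality in $\ell_2$ now gives

$$S_N\le S_{t_0-1}+\theta_{t_0}+6\Lambda Y^{\nu/2}+Z\le13\Lambda+6\Lambda\sqrt Y+Z.$$

**Using the negative term.** For $t_0<t\le N$, we have $H_{t-1}\ge\Lambda\sqrt{t-1}/D\ge\Lambda t/(2D\sqrt N)$. Hence $\sum_{t\le N}H_{t-1}s_t^2\ge\frac12\Lambda D\sqrt NY$. The expression in the lemma is thus at most

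$$D\sqrt N\Big[18Z+\Lambda\big(234+108\sqrt Y-Y/8\big)\Big].$$

The coefficient of $\Lambda$ is bounded above uniformly in $Y\ge0$. ∎

### C.3 Proof of Theorem 4

The vector $\zeta_t$ is a difference of two means of $t$ noise vectors. Lemma A.1 gives $\mathbb E\|\zeta_t\|^p\lesssim\sigma^pt^{1-p}$. Since the $\ell_2$ norm is at most the $\ell_p$ norm, Jensen's inequality yields

$$\mathbb E[Z]\le\Big(\sum_{t\le N}(4t^3)^{p/2}\,\mathbb E\|\zeta_t\|^p\Big)^{1/p}\lesssim\sigma N^{2/p+1/2}.$$

Combining Lemmas 1–3 with $A_N\ge N^3/3$, we obtain

$$\mathbb E[f(x_N)]-f_*\lesssim LD^{1+\nu}N^{-(1+3\nu)/2}+\sigma DN^{2/p-2}.$$

The theorem follows from $T<(N+1)(N+2)\le6N^2$. ∎

## D Proofs for UniFW-O

### D.1 Proof of Lemma 5

**One step of the potential.** Write $q=q_{t-1}$ and $\Delta_t=q_t-q_{t-1}=a_t(v_t-z_t)$, so that $\|\Delta_t\|\le c_t$. Let $\kappa_t:=\varepsilon\sqrt{R_0/R_t}$ and $\lambda:=2c_t\|q\|/R_t$. Then

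$$\begin{aligned}\phi_t(\|q_t\|)&\le\kappa_te^{(\|q\|^2+c_t^2)/R_t}\,e^{2\langle q,\Delta_t\rangle/R_t}\\&\overset{①}{\le}\kappa_te^{(\|q\|^2+c_t^2)/R_t}\cosh\lambda+\langle b_t,\Delta_t\rangle\\&\overset{②}{\le}\phi_{t-1}(\|q\|)+\langle b_t,\Delta_t\rangle.\end{aligned}$$

Step ① uses the chord bound $e^s\le\cosh\lambda+s\sinh(\lambda)/\lambda$ for $|s|\le\lambda$, and is immediate if $q=0$. Step ② uses

$$\cosh\lambda\le e^{\lambda^2/2},\qquad\frac1{R_t}+\frac{2c_t^2}{R_t^2}\le\frac1{R_{t-1}},\qquad\frac{2c_t^2}{R_t}\le\ln\frac{R_t}{R_{t-1}}.$$

The halfspace in (3) states that $\langle m_{t-1}+b_t,\Delta_t\rangle\le0$. Summing over time gives

$$0\le\phi_t(\|q_t\|)\le\varepsilon-\sum_{s=1}^t\langle m_{s-1},\Delta_s\rangle.\tag{5}$$

**Part (a).** All queries lie in $\mathcal B$, so $\mathbb E\|g_s\|\le G$ and hence $\mathbb E\|m_s\|\le G$. By (5), $\mathbb E[\phi_t(\|q_t\|)]\le\varepsilon+2DGA_t$. Jensen's inequality gives

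$$\mathbb E\|q_t\|^2\le R_t\ln\Big(\sqrt{R_t/R_0}\,(1+2DGA_t/\varepsilon)\Big)\lesssim R_t\iota_t.$$

Divide by $A_t^2$ and use $R_t\le9D^2a_tA_t$.

**Part (b).** Summation by parts and $m_s-m_{s-1}=\alpha_se_s$ give

$$\sum_{s=1}^t\langle m_{s-1},\Delta_s\rangle=\langle m_t,q_t\rangle-\sum_{s=1}^ta_s\langle e_s,d_s\rangle.$$

By (5), the left side is at most $\varepsilon$. ∎

### D.2 Proof of Lemma 6

Let $\xi_t:=g_t-f'(w_t)$ and $\mathcal N:=\sigma DT^{1/p-1}$. Write $m_t=\bar m_t+\tilde m_t$, where $\bar m_t$ and $\tilde m_t$ follow the momentum recursion with inputs $f'(w_t)$ and $\xi_t$, starting from $f'(x_0)$ and $\xi_0$. Then

$$e_t=\bar e_t+\xi_t-\tilde m_{t-1},\qquad\bar e_t:=f'(w_t)-\bar m_{t-1}.$$

**Bounding the signal.** Let $W^2:=A_T^{-1}\sum_{t\le T}a_t\mathbb E\|\bar e_t\|^2$. Lemma A.2 with $c=g_*$ and the bound $\|\bar e_1\|\le LD^\nu$ give $W\le2V+3LD^\nu T^{-3/2}$. Since $\rho\ge D/\sqrt T$, this estimate and Lemma A.2 imply

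$$\rho W\lesssim\rho V+\delta,\qquad\mathbb E\|\bar m_T-g_*\|^2\le V^2.\tag{6}$$

**Bounding the noise.** Lemma A.1 gives

$$\mathbb E\|\tilde m_t\|\lesssim\sigma(t+1)^{1/p-1}.\tag{7}$$

Lemma A.2 with $c=0$ gives

$$\mathbb E\Big(\sum_{t=1}^Ta_t\|\xi_t-\tilde m_{t-1}\|^2\Big)^{1/2}\lesssim\sqrt{a_T}\,\mathbb E\Big(\sum_{t=0}^T\|\xi_t\|^p\Big)^{1/p}\lesssim\sqrt{a_T}\,\sigma T^{1/p}.$$

**Bounding the normalizer.** By definition, $D^2H_T^2\le a_T\sum_{t\le T}a_t\|e_t\|^2$. The preceding estimates yield

$$\frac{D^2\,\mathbb E[H_T]}{A_T}\lesssim\frac{DW}{\sqrt T}+\mathcal N\lesssim\rho V+\delta+\mathcal N.\tag{8}$$

**Passing from $w_T$ to $x_T$.** By convexity,

$$f(x_T)-f(w_T)\le\langle m_T,d_T\rangle+\langle f'(x_T)-m_T,d_T\rangle.$$

The first term satisfies

$$\mathbb E\langle m_T,d_T\rangle\overset{①}{\le}\frac\varepsilon{A_T}+\frac1{A_T}\sum_{t\le T}a_t\mathbb E\langle\bar e_t-\tilde m_{t-1},d_t\rangle\overset{②}{\lesssim}\frac\varepsilon{T^3}+\rho W+\mathcal N.$$

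Step ① uses Lemma 5(b) and the fact that $d_t$ is determined before $\xi_t$. In step ②, we treat $\bar e_t$ by Cauchy–Schwarz and the bound $\sum_{t\le T}a_t\mathbb E\|d_t\|^2\lesssim A_T\rho^2$ from Lemma 5(a). We treat $\tilde m_{t-1}$ by (7) and $\|d_t\|\le2D$.

For the second term, write

$$f'(x_T)-m_T=(f'(x_T)-g_*)+(g_*-\bar m_T)-\tilde m_T.$$

The same two arguments, together with (6), give

$$\mathbb E\langle f'(x_T)-m_T,d_T\rangle\lesssim\rho(U+V)+\mathcal N.$$

Combining these bounds with Lemma 1, (6) and (8) proves the lemma. ∎

### D.3 Proof of Theorem 7

Both summands in the definition of $X$ are nonnegative and finite. Apply Lemma A.3 with $(x,y)=(x_*,w_t)$, for which $B=B_t$. Apply it again with $(x,y)=(x_T,x_*)$, for which $B\le f(x_T)-f_*$ by the choice of $g_*$. Together, these give

$$\rho^2\max\{U^2,V^2\}\le4\delta(X+\delta).$$

Lemma 6 now reads

$$X\lesssim\sqrt{\delta X}+\delta+\sigma DT^{1/p-1}+\varepsilon T^{-3}.$$

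Young's inequality absorbs the term $\sqrt{\delta X}$. Finally, $\mathbb E[f(x_T)]-f_*\le X$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Lemma 8

We construct an instance with diameter at most $2$ and rescale it at the end. Set

$$l:=\Big\lceil\frac{T+1}k\Big\rceil,\quad J:=kl,\quad\beta:=\frac1{\sqrt l},\quad\eta:=\frac\beta{20k},\quad\tau:=\frac\eta{2(k+2)(J+1)}.$$

Then $k\le l\le3T/k$, $J\ge T+1$, and $\eta\ge1/(35\sqrt{kT})$. In these units, the hypotheses imply $r\le2$, and $r\le\eta$ unless $k=1$.

**The feasible set.** Let $\omega_1,\dots,\omega_{J+1},u_1,\dots,u_{k+1}$ be a uniformly random orthonormal family in $\mathbb R^n$, of size $d=J+k+2$. Put $j(i):=\lceil i/l\rceil$ and $I_j:=\{i\le J:j(i)=j\}$. For $1\le i\le J+1$, define

$$\pi_i:=\omega_i+\beta\sum_{j\le j(i)}u_j,\qquad r_i:=\eta\Big(1-\frac i{J+1}\Big).$$

Let $P$ be the convex hull of the points $\pi_i$. Let $\mathcal X$ be the convex hull of the closed balls with centers $\pi_i$ and radii $r_i$, and take $x_0=\pi_1$. Every point of $\mathcal X$ is within $\eta$ of $P$ and has norm at most $2$. The diameter is at most $\sqrt3+2\eta\le2$.

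For $y\ne0$, the LMO selects the smallest index minimizing $\langle y,\pi_i\rangle-r_i\|y\|$ and returns $\pi_i-r_iy/\|y\|$. For $y=0$, it returns $\pi_1$.

**The objective.** For $1\le j\le k$, define

$$F_j(x):=\Big(\sum_{i\in I_j}(\langle\omega_i,x\rangle-\tau)_+^2\Big)^{1/2}-\langle u_j,x\rangle-10\eta j.$$

The function $F:=\max_jF_j$ is convex and $\sqrt2$-Lipschitz. Let $f$ be its Moreau envelope,

$$f(x):=\min_{x'}\Big\{F(x')+\frac{\|x'-x\|^2}{2\eta}\Big\}.$$

Then $F-\eta\le f\le F$, and the minimizer $x'$ is within $\sqrt2\eta$ of $x$. The gradient $\nabla f(x)=(x-x')/\eta$ is $1/\eta$-Lipschitz and has norm at most $\sqrt2$. It is therefore $\nu$-Hölder with constant $3\eta^{-\nu}$. Moreover,

$$f_*\le F(\pi_{J+1})=-\beta-10\eta.\tag{9}$$

**Levels.** At level $i\le J$, call $\omega_1,\dots,\omega_i,u_1,\dots,u_{j(i)}$ *known*, and call the remaining vectors *hidden*. A vector is *$i$-blind* if its inner product with every hidden vector has absolute value at most $\tau$.

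**Feasibility prevents progress within a block.** We claim that if $x$ is $i$-blind and within $4\eta$ of $P$, then, for $j=j(i)$,

$$F_j(x)\ge-10\eta j-8\eta.\tag{10}$$

Consider the $\sqrt3$-Lipschitz function

$$\chi(x):=\Big(\sum_{i'\in I_j}\langle\omega_{i'},x\rangle_+^2\Big)^{1/2}-\langle u_j-u_{j+1},x\rangle.$$

At a point $\sum_{i'}\lambda_{i'}\pi_{i'}\in P$, it equals $\|\lambda_{I_j}\|_2-\beta\|\lambda_{I_j}\|_1\ge0$. Hence $\chi(x)\ge-7\eta$. Since $u_{j+1}$ is hidden,

$$F_j(x)+10\eta j\ge\chi(x)-\tau\sqrt l-\tau\ge-8\eta.$$

This proves (10).

**Gradient queries reveal no hidden vector.** Let $F^{(i)}\le F$ be obtained by deleting the pieces with $j>j(i)$ and the summands involving $\omega_{i'}$ with $i'>i$. Let $f^{(i)}$ be its Moreau envelope. Both functions depend only on known vectors.

Take an $i$-blind point $x$ within distance $r$ of $\mathcal X$, and let $x'$ attain the minimum defining $f^{(i)}(x)$. The difference $x'-x$ lies in the span of the known vectors, so $x'$ is also $i$-blind. Thus every deleted summand vanishes at $x'$.

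If $k=1$, no piece was deleted. If $k>1$, then $x'$ is within $4\eta$ of $P$, and each deleted piece satisfies

$$F_j(x')\le\tau-10\eta(j(i)+1)\le F_{j(i)}(x')$$

by (10). In both cases, $F(x')=F^{(i)}(x')$. Since $F\ge F^{(i)}$ everywhere, $x'$ also attains the minimum defining $f(x)$. Hence $f$ and $f^{(i)}$ have the same value and gradient at $x$.

**An LMO call advances by at most one level.** Suppose that $y/\|y\|$ is $i$-blind, and let $i'>i+1$. The vector $\pi_{i'}-\pi_{i+1}$ is a combination of hidden vectors whose coefficients have absolute sum at most $k+2$. Therefore

$$|\langle y,\pi_{i'}-\pi_{i+1}\rangle|\le(k+2)\tau\|y\|<(r_{i+1}-r_{i'})\|y\|.$$

The LMO consequently selects an index at most $i+1$.

**Coupling with a simulated run.** Run the algorithm, with the same random seed, against the following oracles. The level starts at $1$. At level $i$, value and gradient queries are answered with $f^{(i)}$. An LMO call is answered using only the first $i+1$ balls, after which the level increases by one. The level never exceeds $T+1\le J$.

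In this run, the history at level $i$ depends only on the seed and the known vectors. Conditionally on these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-d$. Consider the normalized nonzero LMO directions, together with those gradient queries and outputs that have norm at most $4$. By Chebyshev's inequality and a union bound, all of them are blind at their levels, except with probability at most

$$\frac{16d(T+M+1)}{\tau^2(n-d)}.$$

This is at most $1/2$ for sufficiently large $n$.

On the good event, the real and simulated runs coincide by induction. Equal histories produce equal queries. By $r$-feasibility, every real gradient query is within $r$ of $\mathcal X$ and has norm at most $4$. The two preceding paragraphs then show that the answers agree.

The output $\hat x\in\mathcal X$ is also blind on this event. By (10), $f(\hat x)\ge-10\eta k-9\eta$. Together with (9), this gives $f(\hat x)-f_*\ge\beta/2$. The error is always nonnegative, so its expectation is at least $\beta/4$. The same bound holds for some fixed orthonormal family.

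**Rescaling.** Replace $\mathcal X$ by $(D/2)\mathcal X$, and replace $f(x)$ by $\frac L3\eta^\nu(D/2)^{1+\nu}f(2x/D)$. The new instance has diameter at most $D$ and Hölder constant at most $L$. Its expected error is at least

$$\frac L{12}\beta\eta^\nu\Big(\frac D2\Big)^{1+\nu}\gtrsim LD^{1+\nu}\sqrt{k/T}\,(kT)^{-\nu/2},$$

which is the claimed bound. ∎

### E.2 Proof of Theorem 9

It suffices to prove each term separately, since their maximum is at least half their sum.

**The deterministic term.** Let $\kappa:=D^2/(\bar r^2T)\in[1,\sqrt T]$ and $k:=\max\{1,\lfloor\kappa/4900\rfloor\}\gtrsim\kappa$. If $k>1$, then $r\le\bar r\le D/(70\sqrt{kT})$. Lemma 8 therefore applies, and gives an error of order at least

$$LD^{1+\nu}\kappa^{(1-\nu)/2}T^{-(1+\nu)/2}=\frac{LD^2\bar r^{\,\nu-1}}T.$$

**The stochastic term.** We use the classical two-point argument [19]. Let $\mathcal X=[0,D]$ and $f_\pm(x)=\pm\theta x$, with $\theta:=\frac\sigma2(2T)^{1/p-1}$. A sample equals $\pm2T\theta$ with probability $1/(2T)$ and is zero otherwise. Both instances satisfy Assumptions 1–3.

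With probability at least $1/2$, all $T$ samples are zero. On this event, the output has the same distribution under both signs, and its two errors sum to $\theta D$. One of the two instances therefore has expected error at least $\theta D/4\gtrsim\sigma DT^{1/p-1}$. ∎
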